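\documentclass[10pt]{article}
\usepackage[a4paper, margin=2cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{url,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}[theorem]{Remark}

\DeclareMathAlphabet{\mathbf}{OT1}{cmr}{bx}{it}
\newcommand{\vf}{\mathbf f}
\newcommand{\vh}{\mathbf h}
\newcommand{\vx}{\mathbf x}
\newcommand{\vu}{\mathbf u}
\newcommand{\vv}{\mathbf v}
\newcommand{\C}{{\mathbb C}}
\newcommand{\K}{{\mathbb K}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\calA}{{\mathcal A}}
\newcommand{\Prob}{\mathrm{Prob}}
\DeclareMathOperator{\tr}{tr}

\title{Error bounds for randomized sketching via integration~by~parts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A few Gaussian probing vectors suffice to estimate the error of an approximation to a
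large vector-valued function. G\"uttel, Kressner, and Vandereycken quantified this with
two tail bounds involving the stable rank of the error. Their proof passes through a
Schmidt decomposition to a weighted sum of independent chi-squared variables, for which
it imports a concentration inequality. We give a self-contained proof with the same
hypotheses and constants. The exponential bound follows from one integration by parts
against an explicit bounded function. It needs no diagonalization, no moment generating
function, and no optimization of a parameter.
\end{abstract}

\section{Introduction}

The subject of this note is the estimation of the error committed when a function
$\vf\colon\Omega\to\K^N$, with $\K\in\{\R,\C\}$ and $N$ large, is replaced by an
approximant $\calA(\vf)$. Given a suitably scaled Gaussian matrix
$V\in\K^{N\times\ell}$ with few columns, one would like to know how likely it is that
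\begin{equation}\label{eq:goal}
 \|V^T\vf-\calA(V^T\vf)\| \approx \|\vf-\calA(\vf)\|.
\end{equation}

G\"uttel, Kressner, and Vandereycken~\cite{GKV} met this question in their
\texttt{sketchAAA} method for nonlinear eigenvalue problems, which runs a set-valued
form of the AAA algorithm~\cite{AAA} on the surrogate $V^T\vf$. Their main
result~\cite[Theorem~3.2]{GKV} bounds, for fixed $\calA$, the probability that the
left-hand side of~\eqref{eq:goal} is too small or too large by a factor $\tau$. It
belongs to a line of work on small-sample estimation of matrix norms and
traces~\cite{GKL,RSA,GT,Hallman}; see~\cite{EKN} for a recent survey. The bound on
underestimation is elementary. The difficulty lies in the bound on overestimation, for
which~\cite{GKV} refers to the proof of a theorem by Gratton and
Titley-Peloquin~\cite[Theorem~3.1]{GT}.

Several ways of supplying this step are known. The most economical one we are aware of
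is the Chernoff argument for weighted chi-squared sums, as in Laurent and
Massart~\cite{LM}; see also~\cite{HKZ}. One can instead invoke Gaussian concentration
for Lipschitz functions, but this moves the work into a more general theorem, whose
elementary proof in~\cite{Houdre} combines a covariance representation with a
differential inequality and a Chernoff bound. Norms of random vectors can also be
controlled through the variational formula for entropy~\cite{Zhivotovskiy}. All of these
routes estimate a moment generating function and then tune at least one parameter.

Here we obtain the tail probability directly from Gaussian integration by parts, also
known as Stein's identity~\cite{Stein}. Using such identities for tail bounds is an
established idea. Chatterjee~\cite{Chatterjee} turns them into differential inequalities
for the moment generating function. Closest to our argument are the works of
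Viens~\cite{Viens} and of Eden and Viens~\cite{EV}, who also avoid the moment generating
function. They insert the solution of Stein's equation for the indicator of a half-line
(in one step of~\cite{Viens}, cut off at the threshold) and then estimate this solution
and its derivative. Our contribution is an elementary test function for which no such
estimates are needed and which produces exactly the bound of~\cite{GKV}. To our
knowledge this proof is new. For underestimation we keep the idea used
in~\cite{GT,GKV}, which is to retain only the dominant direction of the error.

Section~\ref{sec:known} fixes the setting and recalls the Chernoff argument for
comparison. Section~\ref{sec:analysis} contains the statement and the new proof of the
result of~\cite{GKV}, Theorem~\ref{thm:main}, followed by a variant for errors of large
stable rank.

\section{Surrogate errors and the Chernoff argument}\label{sec:known}

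Let $\Omega\subseteq\C$. For a square-integrable vector-valued function on $\Omega$ we
write $\|\vf\|^2=\int_\Omega\|\vf(z)\|_2^2\,\mathrm dz$. As in~\cite{GKV}, the
approximation operator $\calA$ is a fixed map from a subspace of $L^2(\Omega,\K^N)$ into
$L^2(\Omega,\K^N)$ such that $\calA(B\vf)=B\calA(\vf)$ for all $B\in\K^{N\times N}$, and
functions with fewer than $N$ components are padded with zeros. Interpolation with
prescribed nodes and poles is the standard example. Taking for $B$ the matrix $V^T$
padded with zero rows gives
\begin{equation}\label{eq:commute}
 V^T\vf-\calA(V^T\vf)=V^T\vh, \qquad \vh:=\vf-\calA(\vf).
\end{equation}
No other property of $\calA$ will be used. We assume $\vh\neq0$, so that its
\emph{stable rank} $\rho=\|\vh\|^2/\sigma_1^2$ is defined. Here
$\sigma_1\ge\dots\ge\sigma_N$ are the singular values of the operator
$\mathcal L_h\colon v\mapsto\int_\Omega\vh(z)v(z)\,\mathrm dz$.

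A \emph{Gaussian} matrix $\widetilde V\in\K^{N\times\ell}$ has independent entries. They
are standard normal if $\K=\R$, and have independent standard normal real and imaginary
parts if $\K=\C$. We put $c=\dim_\R\K\in\{1,2\}$ and $k=c\ell$.

The following outline of the known argument serves only for comparison. Normalize
$\sigma_1=1$ and let $a^2=k\rho$. First, the Schmidt decomposition expands $\vh$ in
singular vectors and singular functions. Second, the unitary invariance of the Gaussian
distribution identifies $\|\widetilde V^T\vh\|^2$ as $\sum_j\sigma_j^2\chi_j^2(k)$ with
independent chi-squared variables. Third, the moment generating function of this sum is
computed, and fourth, its factors are bounded with $-\ln(1-s)\le s/(1-s)$. For
$0<t<1/2$, Markov's inequality then gives
\begin{equation}\label{eq:chernoff}
 \Prob\big(\|\widetilde V^T\vh\|\ge\tau a\big)
 \le e^{-t\tau^2a^2}\prod_{j=1}^N(1-2t\sigma_j^2)^{-k/2}
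 \le \exp\Big(-t\tau^2a^2+\frac{ta^2}{1-2t}\Big).
\end{equation}
Fifth, the right-hand side is minimized over $t$. Our proof of the overestimation bound
uses none of these five steps.

\section{Analysis of random sketching by integration by parts}\label{sec:analysis}

\subsection{Preliminaries}\label{sec:prelims}

The function $\vh$ enters only through the Gram matrix of its components,
$C=\int_\Omega\overline{\vh(z)}\,\vh(z)^T\,\mathrm dz\in\K^{N\times N}$. This matrix is
Hermitian positive semidefinite, and
\begin{equation}\label{eq:gram}
 \|\vv^T\vh\|^2=\vv^*C\vv \quad (\vv\in\K^N),\qquad
 \|\vh\|^2=\tr C,\qquad \sigma_1^2=\|C\|_2 .
\end{equation}
The first two identities are immediate from the definition, and the third holds because
$\mathcal L_h\mathcal L_h^*=\overline C$.

Our only analytic tool is integration by parts in one variable. Let $\xi$ be standard
normal, and let $g\colon\R\to\R$ be continuous and piecewise $C^1$ with bounded
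derivative. Since $(e^{-t^2/2})'=-te^{-t^2/2}$ and the boundary terms vanish,
\begin{equation}\label{eq:ibp}
 \E\big[\xi g(\xi)\big]=\E\big[g'(\xi)\big].
\end{equation}

\subsection{Gaussian probing vectors}\label{sec:main}

We can now state and prove~\cite[Theorem~3.2]{GKV}.

\begin{theorem}[G\"uttel, Kressner, and Vandereycken]\label{thm:main}
In the setting of section~\ref{sec:known}, suppose that $\vf-\calA(\vf)$ has stable rank
$\rho$ and that $V=\widetilde V/\sqrt{c\ell}$ for a Gaussian matrix
$\widetilde V\in\K^{N\times\ell}$. Every $\tau>1$ then satisfies
\begin{equation}\label{eq:under}
 \Prob\Big(\|\vf-\calA(\vf)\|\ge\tau\|V^T\vf-\calA(V^T\vf)\|\Big)
 \le\frac{\gamma\big(c\ell/2,\;c\ell\rho\tau^{-2}/2\big)}{\Gamma(c\ell/2)},
\end{equation}
with $\gamma(s,x)=\int_0^xt^{s-1}e^{-t}\,\mathrm dt$, as well as
\begin{equation}\label{eq:over}
 \Prob\Big(\|\vf-\calA(\vf)\|\le\tau^{-1}\|V^T\vf-\calA(V^T\vf)\|\Big)
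 \le\exp\Big(-\frac{c\ell}{2}\rho(\tau-1)^2\Big).
\end{equation}
\end{theorem}

\begin{proof}
By~\eqref{eq:commute}, both events depend only on the ratio $\|V^T\vh\|/\|\vh\|$, so we
may scale $\vh$ to have $\|C\|_2=1$ and $\tr C=\rho$. Let $\vv_1,\dots,\vv_\ell$ be the
columns of $\widetilde V$. By~\eqref{eq:gram}, the ratio equals $X/a$, where
\[
 X=\Big(\sum_{j=1}^\ell\vv_j^*C\vv_j\Big)^{1/2},\qquad a=\sqrt{k\rho}.
\]
The two events are therefore $X\le a/\tau$ and $X\ge\tau a$.

\smallskip\noindent\emph{Underestimation.}
Choose a unit vector $\vu$ with $C\vu=\vu$. Then
$C-\vu\vu^*=(I-\vu\vu^*)C(I-\vu\vu^*)\succeq0$, and so $X^2\ge\sum_j|\vu^*\vv_j|^2$. This
is a sum of $k$ squares of independent real standard normal variables, with distribution
function $t\mapsto\gamma(k/2,t/2)/\Gamma(k/2)$. Taking $t=a^2/\tau^2$
gives~\eqref{eq:under}.

\smallskip\noindent\emph{Overestimation.}
Collect the real standard normal variables that make up $\widetilde V$ in a vector
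$\vx\in\R^{kN}$, and write $X^2=\vx^TG\vx$ with $G$ real symmetric. From
$0\le X^2\le\|\vx\|_2^2$ we get $0\preceq G\preceq I$ and hence $G^2\preceq G$. Thus
\begin{equation}\label{eq:G}
 \|G\vx\|_2\le X,\qquad \tr G=\E X^2=k\tr C=a^2 .
\end{equation}
Put $b=\tau a$, let
\[
 \varphi(r)=e^{(r-a)^2/2}-1\qquad(a\le r\le b),
\]
and extend $\varphi$ by the constants $0$ to the left and $\varphi(b)$ to the right. We
have $\varphi'(r)=(r-a)(\varphi(r)+1)$ on $(a,b)$. Outside $(a,b)$, terms containing
$\varphi'$ are read as zero.

Fix all coordinates of $\vx$ except $x_i$. The function $x_i\mapsto(G\vx)_i\,\varphi(X)$
is continuous and piecewise $C^1$, because the polynomial $X^2$ is either constant in
$x_i$ or takes each of the values $a^2,b^2$ at most twice. Its derivative
$G_{ii}\varphi(X)+\varphi'(X)(G\vx)_i^2/X$ is bounded. Applying~\eqref{eq:ibp} to it,
averaging over the other coordinates, and summing over $i$ shows that
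\begin{equation}\label{eq:Y}
 Y:=(X^2-a^2)\,\varphi(X)-\varphi'(X)\,\frac{\|G\vx\|_2^2}{X}
 \qquad\text{satisfies}\qquad \E Y=0.
\end{equation}
Using~\eqref{eq:G} and $X^2-a^2\ge X(X-a)$ for $X\ge a$, we find
\begin{equation}\label{eq:cases}
 Y\ge X(X-a)\varphi(X)-X\varphi'(X)=
 \begin{cases}
  0, & X\le a,\\
  -X(X-a), & a<X<b,\\
  X(X-a)\,\varphi(b), & X\ge b.
 \end{cases}
\end{equation}
As $r(r-a)$ increases for $r\ge a$, the variable $1+Y/(b(b-a))$ is always nonnegative,
and it is at least $1+\varphi(b)=e^{(b-a)^2/2}$ when $X\ge b$. Its mean is $1$. Hence
$\Prob(X\ge b)\le e^{-(b-a)^2/2}$, which is~\eqref{eq:over} because
$(b-a)^2=c\ell\rho(\tau-1)^2$.
\end{proof}

The choice of $\varphi$ can be understood from~\eqref{eq:cases}. A large value of
$\varphi(b)$ forces the event $X\ge b$ to be rare, but the growth of $\varphi$ is paid
for by the term $-X\varphi'(X)$. The equation $\varphi'=(r-a)(\varphi+1)$ makes the
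exponentially large part of this cost cancel. Beyond $b$ no further growth is needed, so
$\varphi$ is kept constant there. This also makes it bounded, and no exponential moment
of $X$ has to be known in advance.

\begin{remark}
As in~\cite{GKV}, the operator $\calA$ must not depend on $V$. For \texttt{sketchAAA},
the theorem thus concerns an error estimate computed with a fresh sketch, and not with
the sketch that selected the nodes and weights.
\end{remark}

\subsection{Large stable rank}\label{sec:variant}

The bound~\eqref{eq:under} is an equality for $\rho=1$ but weakens as $\rho$ grows; see
\cite[Remark~3.3]{GKV}. A large stable rank is known to help Gaussian norm
estimation~\cite{Hallman,EKN}, and a different test function in~\eqref{eq:Y} shows this
for both tails at once. The resulting estimates are the Chernoff bounds for a
chi-squared variable with $c\ell\rho$ degrees of freedom. We include them to illustrate
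the method and do not claim them as new.

\begin{theorem}\label{thm:variant}
Under the assumptions of Theorem~\ref{thm:main}, let $E_s$ be the event
$\|V^T\vh\|\ge s\|\vh\|$ if $s>1$, and the event $\|V^T\vh\|\le s\|\vh\|$ if $0<s<1$.
Then
\begin{equation}\label{eq:variant}
 \Prob(E_s)\le\big(s^2e^{1-s^2}\big)^{c\ell\rho/2}.
\end{equation}
\end{theorem}

\begin{proof}
Keep $X$, $a$, and $G$ as above, and put $b=sa$. The function
$\psi(r)=(a/r)^{a^2}e^{(r^2-a^2)/2}$ satisfies $r\psi'(r)=(r^2-a^2)\psi(r)$, so
$\psi\ge\psi(a)=1$ on $(0,\infty)$. Let $\varphi=\operatorname{sign}(s-1)\,(\psi-1)$
between $a$ and $b$, extended continuously by constants. The derivation of~\eqref{eq:Y}
applies unchanged, and $\varphi'\ge0$. Therefore
\[
 Y\ge(X^2-a^2)\varphi(X)-X\varphi'(X)=
 \begin{cases}
  |X^2-a^2|\,(\psi(b)-1) & \text{on } E_s,\\
  -|X^2-a^2| & \text{if $X$ is strictly between $a$ and $b$},\\
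  0 & \text{otherwise}.
 \end{cases}
\]
It follows that $1+Y/|b^2-a^2|$ is nonnegative, has mean $1$, and is at least $\psi(b)$
on $E_s$. This gives $\Prob(E_s)\le1/\psi(b)$, which is~\eqref{eq:variant}.
\end{proof}

For the values $c=2$, $\ell=2$, $\rho=2$, $\tau=10$ considered in~\cite{GKV}, the
bound~\eqref{eq:under} on underestimation is about $8\cdot10^{-4}$,
while~\eqref{eq:variant} with $s=1/10$ is below $6\cdot10^{-7}$.

\section{Conclusions}

We have proved both bounds of~\cite[Theorem~3.2]{GKV}, for real and complex sketches,
without appealing to any known tail inequality. Underestimation requires one dominant
eigenvector of a Gram matrix. Overestimation requires the two facts in~\eqref{eq:G}, one
integration by parts, and the pointwise inequality~\eqref{eq:cases}. Compared with the
Chernoff argument~\eqref{eq:chernoff}, the saving is in the tools involved: the error is
never diagonalized, the distribution of its sketch is never identified, and no moment
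generating function is computed, bounded, or optimized.

The proof does not extend as it stands to the tensorized probing vectors of~\cite{GKV}.
For those, the squared surrogate error is quartic in the underlying Gaussian variables,
whereas~\eqref{eq:G} relies on it being quadratic.

\end{document}
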